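# A Short Proof of Convergence for Federated SARSA with Local Training and Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangold, Berthier and Moulines (2025) bounded the mean squared error of federated SARSA (FedSARSA) with linear features, local training, heterogeneous agents and Markovian samples. We give a short, self-contained proof of their theorem. Given the past, the agents are independent during a round, so it suffices to bound the mean and the variance of a single agent's iterate. One telescoping identity gives both. The proof uses no coupling, blocking, Poisson equation or fourth-order correlation bound. It yields smaller constants and allows rounds shorter than the mixing time. We also correct a closed-form estimate of one heterogeneity constant.

## 1 Introduction

In federated reinforcement learning, several agents explore different environments, and a server periodically averages what they have learned. FedSARSA is a basic on-policy method of this kind. Its analysis must handle three effects: each agent's samples are correlated, their law changes with the policy, and local training pulls the agents apart.

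Mangold, Berthier and Moulines (2025), cited below as MBM, control all three in their Theorem 5.5. Its leading variance term is divided by the number $N$ of agents, and its heterogeneity term vanishes when there is one local step. Most of their proof concerns the Markovian noise. They split the noise, averaged over agents, into a leading part that gains the factor $1/N$ and a remainder that is quadratic in the noise. The remainder is bounded without that factor, so it needs a sharp estimate. The supporting appendix has thirteen statements on Markov chains, covering maximal couplings, Berbee's lemma and correlations of order four.

This paper avoids that split. We center each agent's final iterate at its exact conditional mean. Its *whole* variance is then divided by $N$, and a crude bound on that variance is enough. The contributions are:

1. A single estimate on the conditional mean of the noise (Claim 1), which controls both the bias and the variance of one agent.
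2. A proof of MBM's Theorem 5.5 from first principles (Theorem 5.3). Every term has the same order and a better constant, and the condition $H\ge\tau_{\rm mix}$ is removed.
3. A correction. The theorem involves two heterogeneity constants, which MBM also estimate in closed form. One of these closed forms lacks a term. We supply it, and show that the theorem would be false without it (Proposition 5.1, Appendix C.3).

Section 2 covers earlier work and Section 3 the setting. Section 4 treats one agent, and Section 5 the federated algorithm. The appendices contain all proofs.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $\lesssim$ hides a universal constant. We set $\|\mu-\mu'\|_{\rm TV}=\sup_B|\mu(B)-\mu'(B)|$. For probability measures $\mu,\mu'$ and a bounded vector- or matrix-valued function $f$, this gives
$$\Big\|\int f\,d\mu-\int f\,d\mu'\Big\|\le 2\,\|\mu-\mu'\|_{\rm TV}\,\sup_z\|f(z)\|. \tag{1}$$

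## 2 Related Work

**SARSA and Markovian noise.** Zou et al. (2019) proved finite-time bounds for linear SARSA with a Lipschitz policy map. They use the sensitivity of invariant laws (Mitrophanov, 2005), of which Lemma A.3 is a standard form. For TD learning, Bhandari et al. (2018) and Srikant and Ying (2019) handle correlations by comparing the iterate with its value about one mixing time earlier. The classical alternative is the Poisson equation (Benveniste et al., 1990). Claim 1 is a relative of both methods, but it needs neither a lag nor an auxiliary function. Lemma A.2 is a variant of the mean-path argument of Bhandari et al.

**Federated reinforcement learning.** Khodadadian et al. (2022) obtained a linear speed-up under Markovian sampling. Zhang et al. (2024) analyzed FedSARSA up to an error that depends on heterogeneity. Mangold et al. (2024) identified the bias of local training in federated linear stochastic approximation, and treated Markovian data by blocking. Zhu et al. (2026) remove that bias by changing the algorithm, for chains that do not depend on the parameter. We know of no proof of MBM's theorem other than the original.

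**Ideas taken from earlier work.** Comparing a round of local training with its noiseless version is familiar for local SGD with independent samples (Glasgow et al., 2022; Wang et al., 2022). MBM already expand the iterate into its increments to bound the mean of the noise (their Lemma C.3). They also have a single-agent variance bound of the right order, as an auxiliary step (their Lemma C.1(c)). The cancellation in our Lemma 5.2 is that of their Lemma E.2. What we add is that the expansion, started at an arbitrary time, also gives the variance, and that nothing more about the noise is needed.

## 3 Background on Federated SARSA

**Federated reinforcement learning.** The $N$ agents share a state space $\mathcal S$, a finite action space $\mathcal A$, a discount $\gamma\in(0,1)$ and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Agent $c$ has a transition kernel $P^c$ and a reward $r^c$ with values in $[0,1]$. Each $\theta\in\mathbb R^d$ defines a policy $\pi_\theta$, which is a softmax in MBM. We use only that
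$$|\pi_\theta(u|s)-\pi_{\theta'}(u|s)|\le C_{\rm lip}\|\theta-\theta'\|\qquad\text{for all }s\in\mathcal S,\ u\in\mathcal A .$$

**Federated SARSA.** For a transition $z=(s,u,s',u')$, the update direction of agent $c$ at $x\in\mathbb R^d$ is
$$g^c(x,z)=A(z)x+r^c(s,u)\phi(s,u),\qquad A(z)=\phi(s,u)\big(\gamma\phi(s',u')-\phi(s,u)\big)^\top .$$
Under $\pi_\theta$, the transitions of agent $c$ form a Markov chain. Its kernel $K^c_\theta$ sends $(s,u,s',u')$ to $(s',u',s'',u'')$, where $s''\sim P^c(\cdot|s',u')$ and $u''\sim\pi_\theta(\cdot|s'')$. Let $\nu^c_\theta$ be its invariant law. Let $\bar A^c_\theta$ and $\bar g^c_\theta(x)$ be the means of $A$ and $g^c(x,\cdot)$ under $\nu^c_\theta$.

> **Algorithm 1 (FedSARSA).** The inputs are a step size $\eta>0$, a number $H\ge1$ of local steps, a compact convex set $\mathcal W$, and $\theta_0\in\mathcal W$. In round $t=0,\dots,T-1$:
>
> 1. Each agent $c$ follows $\pi_{\theta_t}$ and observes transitions $Z^c_{t,1},\dots,Z^c_{t,H}$.
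> 2. From $\theta^c_{t,0}=\theta_t$, it computes $\theta^c_{t,h}=\theta^c_{t,h-1}+\eta\,g^c(\theta^c_{t,h-1},Z^c_{t,h})$ for $1\le h\le H$.
> 3. The server forms $\bar\theta_{t+1}=\frac1N\sum_c\theta^c_{t,H}$ and projects it on $\mathcal W$ to get $\theta_{t+1}$.

Let $\mathcal F_t$ be the history before round $t$, and $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. Given $\mathcal F_t$, the $N$ sequences $(Z^c_{t,h})_h$ are independent Markov chains with kernels $K^c_{\theta_t}$. Their initial laws are arbitrary, so an agent may continue from its last state. Set $\delta=0$ if these laws are always $\nu^c_{\theta_t}$, and $\delta=1$ otherwise.

The target of the algorithm is a solution $\theta_\star$ of
$$\textstyle\sum_{c=1}^N\bar g^c_{\theta_\star}(\theta_\star)=0. \tag{2}$$

**Assumptions.** We use those of MBM, with their constants $C_A=1+\gamma$ and $G=C_A(4C_{\rm proj}+1)+1$.

**A1.** $\|\phi(s,u)\|\le1$ for all $s,u$. Hence $\|A(z)\|\le C_A$.

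**A2.** There is $a>0$ such that $\langle v,\bar A^c_{\theta_\star}v\rangle\le-a\|v\|^2$ for all $c$ and $v$.

**A3.** $\mathcal W$ contains a solution $\theta_\star$ of (2), and $\|\theta\|\le C_{\rm proj}$ on $\mathcal W$.

**A4.** Each $K^c_\theta$ has an invariant law. For all laws $\mu,\mu'$ and all $n\ge0$,
$$\|\mu(K^c_\theta)^n-\mu'(K^c_\theta)^n\|_{\rm TV}\le\rho_n:=4^{-\lfloor n/\tau_{\rm mix}\rfloor}.$$

**A5.** $80\,G\,C_{\rm lip}|\mathcal A|\,\tau_{\rm mix}\le a$.

MBM's Theorem 5.5 uses A3 implicitly, through $G$ and the projection. We take $\tau_{\rm mix}\ge1$. As soon as there are two state-action pairs, A4 forces this, because consecutive transitions share a pair. Mixing enters the proof only through
$$\bar\tau:=\sum_{n\ge0}\rho_n\le1+\int_0^\infty4^{-\lfloor x/\tau_{\rm mix}\rfloor}dx=1+\tfrac43\tau_{\rm mix}\le\tfrac73\tau_{\rm mix}. \tag{3}$$
The step size satisfies MBM's condition
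$$\eta HC_A\le1/5. \tag{4}$$
Since $C_A\ge\max(1,a)$, this implies $\eta\le1/5$ and $\eta aH\le1/5$.

## 4 Single-Agent SARSA

Fix a round $t$ and an agent $c$. We compare the agent's iterates with their noiseless version under the current policy,
$$y^c_0=\theta_t,\qquad y^c_h=y^c_{h-1}+\eta\,\bar g^c_{\theta_t}(y^c_{h-1}).$$
This path is $\mathcal F_t$-measurable. Write $x_h=\theta^c_{t,h}$ and $Z_h=Z^c_{t,h}$, and let $\mathcal G_k$ be generated by $\mathcal F_t$ and $Z_1,\dots,Z_k$. Subtracting the two recursions and unrolling gives
$$x_H-y^c_H=\eta\sum_{h=1}^H(I+\eta\bar A^c_{\theta_t})^{H-h}\varepsilon_h,\qquad \varepsilon_h:=g^c(x_{h-1},Z_h)-\bar g^c_{\theta_t}(x_{h-1}). \tag{5}$$
The following claim is the only place where we estimate the dependence between samples and iterates.

**Claim 1.** *Assume A1–A5 and (4). For $1\le h\le H$ and $1\le k<h$,*
$$\|\mathbb E_t\varepsilon_h\|\le2G(\delta\rho_{h-1}+\eta C_A\bar\tau),\qquad \|\mathbb E[\varepsilon_h|\mathcal G_k]\|\le2G(\rho_{h-k}+\eta C_A\bar\tau).$$

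To prove it, we write $x_{h-1}$ as $x_k$ plus increments, and condition each increment at the time it is made. Summing the first bound over $h$ controls the bias. Summing the second over pairs $k<h$ controls the variance.

**Lemma 4.1.** *Assume A1–A5 and (4). Then*
$$\|\mathbb E_t\theta^c_{t,H}-y^c_H\|\le2\eta G\bar\tau(\delta+\eta HC_A),\qquad \mathbb E_t\|\theta^c_{t,H}-y^c_H\|^2\le9\eta^2H\bar\tau G^2 .$$

Both statements are proved in Appendix B.

## 5 Convergence of FedSARSA

**Heterogeneity at the limit point.** Put $\xi_c=\bar g^c_{\theta_\star}(\theta_\star)$, so that $\sum_c\xi_c=0$ by (2). Let $\zeta_A$ and $\zeta_\star$ be any numbers such that, for all $c$,
$$\Big\|\bar A^c_{\theta_\star}-\frac1N\sum_{c'}\bar A^{c'}_{\theta_\star}\Big\|\le\zeta_A,\qquad\|\xi_c\|\le\zeta_\star. \tag{6}$$
These are the two inequalities of MBM's Proposition 5.3, where $-\xi_c$ is written as $\bar A^c_{\theta_\star}(\vartheta^c_\star-\theta_\star)$ with $\vartheta^c_\star$ the zero of $\bar g^c_{\theta_\star}$. Their proof, like ours, uses the constants only through (6).

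One can bound the constants in terms of
$$\epsilon_p=\sup_{c,c',s,u}\|P^c(\cdot|s,u)-P^{c'}(\cdot|s,u)\|_{\rm TV},\qquad\epsilon_r=\sup_{c,c',s,u}|r^c(s,u)-r^{c'}(s,u)|.$$

**Proposition 5.1.** *Assume A1–A4. Then (6) holds with*
$$\zeta_A=4C_A(1+\tau_{\rm mix})\epsilon_p,\qquad\zeta_\star=6(1+\tau_{\rm mix})\big(\epsilon_p(\|\theta_\star\|+1)+\epsilon_r\big).$$

MBM give these formulas with $\|\theta_\star\|$ in place of $\|\theta_\star\|+1$. The extra term is needed because agents with equal rewards can still have different means of $r\phi$. Appendix C.3 proves the proposition and shows that, without this term, both (6) and the convergence bound can fail.

**Convergence rate of FedSARSA.** A noiseless round contracts towards $\theta_\star$, up to a drift of second order in $\eta$.

**Lemma 5.2.** *Assume A1–A5 and (4). Then*
$$\Big\|\frac1N\sum_cy^c_H-\theta_\star\Big\|\le\Big(1-\frac{\eta aH}2\Big)\|\theta_t-\theta_\star\|+\frac{\eta^2H(H-1)}2\,\zeta_A\zeta_\star .$$

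The proof is in Appendix C.1. The bias–variance identity combines Lemmas 4.1 and 5.2 into the main result.

**Theorem 5.3.** *Assume A1–A5 and $\eta HC_A\le1/5$. For all $T\ge0$,*
$$\mathbb E\|\theta_T-\theta_\star\|^2\le\Big(1-\frac{\eta aH}2\Big)^T\|\theta_0-\theta_\star\|^2+\frac{18\eta\bar\tau G^2}{Na}+\frac1{a^2}\Big(\eta(H-1)\zeta_A\zeta_\star+\frac{4\delta G\bar\tau}H+4\eta GC_A\bar\tau\Big)^2. \tag{7}$$
*In particular,*
$$\begin{aligned}\mathbb E\|\theta_T-\theta_\star\|^2\le{}&\Big(1-\frac{\eta aH}2\Big)^T\|\theta_0-\theta_\star\|^2+\frac{3\eta^2(H-1)^2}{a^2}\zeta_A^2\zeta_\star^2\\&+\frac{42\,\eta\tau_{\rm mix}G^2}{Na}+\frac{262\,\delta G^2\tau_{\rm mix}^2}{H^2a^2}+\frac{262\,\eta^2G^2C_A^2\tau_{\rm mix}^2}{a^2}.\end{aligned}\tag{8}$$

The proof is in Appendix C.2. The explicit form of MBM's Theorem 5.5 is (8) with $\eta aH/8$ in place of $\eta aH/2$, and with constants $72,\ 1088,\ 464,\ 7808$ in place of $3,\ 42,\ 262,\ 262$. It also assumes $H\ge\tau_{\rm mix}$. Taking $N=1$ and $\zeta_A=\zeta_\star=0$ in (7) recovers their single-agent Theorem 4.2.

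Bounding each term of (8) by a multiple of $\epsilon^2$ gives the sample complexity.

**Corollary 5.4.** *In the setting of Theorem 5.3, let $\epsilon>0$ and suppose that*
$$\eta\le\min\Big\{\frac{Na\epsilon^2}{\tau_{\rm mix}G^2},\frac{a\epsilon}{\tau_{\rm mix}GC_A}\Big\},\qquad\eta(H-1)\zeta_A\zeta_\star\le a\epsilon,\qquad H\ge\frac{\delta\tau_{\rm mix}G}{a\epsilon}.$$
*Then $\mathbb E\|\theta_T-\theta_\star\|^2\lesssim\epsilon^2$ once each agent has used $TH\ge\frac2{\eta a}\log(\|\theta_0-\theta_\star\|^2/\epsilon^2)$ samples.*

When $\eta$ can be set to the first entry of the minimum, this number of samples is proportional to $1/N$.

## 6 Conclusion and Discussion

The convergence bound for FedSARSA reduces to a deterministic contraction and the first two moments of one agent's iterate. Independence within a round divides the variance by $N$. The terms that do not decrease with $N$ all come from the mean: local drift, a non-stationary start, and the correlation between iterate and sample. The argument uses that the policy is fixed within a round. Like the original, it relies on A5 and does not cover sharper policies.

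## A Technical Lemmas

Lemmas A.1 and A.2 assume A1–A4 and (4). Lemma A.3 uses only A4.

**Lemma A.1.** *If $x=\theta^c_{t,h}$ or $x=y^c_h$, with $0\le h\le H$, then $\sup_z\|g^c(x,z)\|\le G$.*

*Proof.* Let $w(x)=C_A\|x\|+1$. By A1, $w(x)$ bounds both $\|g^c(x,z)\|$ and $\|\bar g^c_\theta(x)\|$. So a step of either recursion multiplies $w$ by at most $1+\eta C_A$. By (4) and A3, $w(x)\le e^{1/5}w(\theta_t)\le\frac54(C_A\|\theta_t\|+1)\le G$. ∎

**Lemma A.2.** *For all $c$ and $\theta$, $\|I+\eta\bar A^c_\theta\|\le1$. Moreover, $\|I+\eta\bar A^c_{\theta_\star}\|\le1-\frac45\eta a$.*

*Proof.* Write $\bar A=\bar A^c_\theta$ and fix $v\in\mathbb R^d$. Draw $(s,u,s',u')\sim\nu^c_\theta$, and let $V=\phi(s,u)^\top v$ and $V'=\phi(s',u')^\top v$. By invariance, $V$ and $V'$ have the same law. Since $\bar Av=\mathbb E[(\gamma V'-V)\phi(s,u)]$,
$$\|\bar Av\|^2\le\mathbb E[(\gamma V'-V)^2]=(1+\gamma^2)\mathbb E[V^2]-2\gamma\mathbb E[VV']\le2\mathbb E[V^2-\gamma VV']=-2\langle v,\bar Av\rangle .$$
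Thus $\langle v,\bar Av\rangle\le0$, and
$$\|(I+\eta\bar A)v\|^2\le\|v\|^2+2\eta(1-\eta)\langle v,\bar Av\rangle\le\|v\|^2.$$
For $\theta=\theta_\star$, A2 and $\eta\le\frac15$ bound the middle expression by $(1-\frac85\eta a)\|v\|^2\le(1-\frac45\eta a)^2\|v\|^2$. ∎

**Lemma A.3.** *Let $K=K^c_\theta$ and $\nu=\nu^c_\theta$. Let $K'$ be a kernel with invariant law $\nu'$ such that $\sup_z\|K'(z,\cdot)-K(z,\cdot)\|_{\rm TV}\le\alpha$. Then $\|\nu'-\nu\|_{\rm TV}\le\alpha\bar\tau$.*

*Proof.* By A4, $\nu'K^n\to\nu$ in total variation. Telescoping and using $\nu'=\nu'K'$,
$$\nu'-\nu=\sum_{n\ge0}(\nu'K'-\nu'K)K^n .$$
By the Jordan decomposition, $\nu'K'-\nu'K=\alpha'(\mu-\mu')$ for two probability measures $\mu,\mu'$ and some $\alpha'\in[0,\alpha]$. By A4, the $n$-th term has norm at most $\alpha\rho_n$. ∎

## B Proofs for Single-Agent SARSA

**Proof of Claim 1.** Write $g=g^c$, $\bar g=\bar g^c_{\theta_t}$ and $\bar A=\bar A^c_{\theta_t}$. Since $g$ is affine in $x$, for $0\le k<h$ we have
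$$\varepsilon_h=\big[g(x_k,Z_h)-\bar g(x_k)\big]+\sum_{j=k+1}^{h-1}\big(A(Z_h)-\bar A\big)(x_j-x_{j-1}). \tag{9}$$
By the Markov property and A4, the law of $Z_h$ given $\mathcal G_j$ is within $\rho_{h-j}$ of $\nu^c_{\theta_t}$ in total variation when $1\le j<h$. Given $\mathcal G_0=\mathcal F_t$, it is within $\delta\rho_{h-1}$.

The iterate $x_k$ is $\mathcal G_k$-measurable. By (1) and Lemma A.1, the mean of the bracket in (9) given $\mathcal G_k$ therefore has norm at most $2G\rho_{h-k}$ if $k\ge1$, and at most $2G\delta\rho_{h-1}$ if $k=0$.

The increment $x_j-x_{j-1}$ is $\mathcal G_j$-measurable, and its norm is at most $\eta G$ by Lemma A.1. By (1), the mean of the $j$-th summand given $\mathcal G_j$ has norm at most $2C_A\rho_{h-j}\,\eta G$. The same bound holds given $\mathcal G_k\subseteq\mathcal G_j$, by the tower property. These bounds sum to at most $2G\eta C_A\bar\tau$. ∎

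**Proof of Lemma 4.1.** Let $M=I+\eta\bar A^c_{\theta_t}$. This matrix is $\mathcal F_t$-measurable, and $\|M\|\le1$ by Lemma A.2. By (5) and Claim 1,
$$\|\mathbb E_tx_H-y^c_H\|\le\eta\sum_{h=1}^H\|\mathbb E_t\varepsilon_h\|\le2\eta G\bar\tau(\delta+\eta HC_A).$$

For the second bound, Lemma A.1 gives $\|\varepsilon_k\|\le2G$. As $\varepsilon_k$ is $\mathcal G_k$-measurable, Claim 1 gives, for $1\le k<h$,
$$\mathbb E_t\langle M^{H-k}\varepsilon_k,M^{H-h}\varepsilon_h\rangle=\mathbb E_t\big\langle M^{H-k}\varepsilon_k,M^{H-h}\,\mathbb E[\varepsilon_h|\mathcal G_k]\big\rangle\le4G^2(\rho_{h-k}+\eta C_A\bar\tau).$$
The final bound also holds for $k=h$, because $\rho_0=1$. Expanding the square in (5) and using (4),
$$\mathbb E_t\|x_H-y^c_H\|^2\le4\eta^2G^2\sum_{k,h=1}^H\big(\rho_{|h-k|}+\eta C_A\bar\tau\big)\le4\eta^2G^2H\bar\tau\,(2+\eta HC_A)\le9\eta^2H\bar\tau G^2.\qquad∎$$

## C Proofs for Federated SARSA

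### C.1 The noiseless round: proof of Lemma 5.2

Let $e=\theta_t-\theta_\star$ and $\Gamma_c=I+\eta\bar A^c_{\theta_\star}$. The effect of following $\pi_{\theta_t}$ instead of $\pi_{\theta_\star}$ is $\varphi^c_h=\bar g^c_{\theta_t}(y^c_{h-1})-\bar g^c_{\theta_\star}(y^c_{h-1})$. With this notation,
$$y^c_h-\theta_\star=\Gamma_c(y^c_{h-1}-\theta_\star)+\eta\varphi^c_h+\eta\xi_c .$$
Unrolling and averaging over the agents,
$$\frac1N\sum_cy^c_H-\theta_\star=\frac1N\sum_c\Gamma_c^He+\frac\eta N\sum_c\sum_{h=1}^H\Gamma_c^{H-h}\varphi^c_h+\frac\eta N\sum_{k=0}^{H-1}\sum_c\Gamma_c^k\xi_c. \tag{10}$$

*First term.* By Lemma A.2 and $\eta aH\le\frac15$, we have $\|\Gamma_c^H\|\le\exp(-\frac45\eta aH)\le1-\frac23\eta aH$.

*Second term.* The kernels $K^c_{\theta_t}$ and $K^c_{\theta_\star}$ differ only in the draw of one action. So Lemma A.3 applies with $\alpha=\frac12|\mathcal A|C_{\rm lip}\|e\|$. Using (1) and Lemma A.1, and then A5 and (3),
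$$\|\varphi^c_h\|\le G\bar\tau|\mathcal A|C_{\rm lip}\|e\|\le\frac{\bar\tau}{80\tau_{\rm mix}}\,a\|e\|\le\frac a6\|e\|. \tag{11}$$
The second term of (10) thus has norm at most $\frac16\eta aH\|e\|$.

*Third term.* Let $\Gamma=\frac1N\sum_c\Gamma_c$, so that $\|\Gamma\|\le1$ and $\|\Gamma_c-\Gamma\|\le\eta\zeta_A$. Since $\sum_c\xi_c=0$, we may replace $\Gamma_c^k$ by
$$\Gamma_c^k-\Gamma^k=\sum_{i=0}^{k-1}\Gamma_c^i(\Gamma_c-\Gamma)\Gamma^{k-1-i},$$
whose norm is at most $k\eta\zeta_A$. The third term thus has norm at most $\eta^2\zeta_A\zeta_\star H(H-1)/2$.

Adding the three bounds proves the lemma. ∎

### C.2 Convergence rate: proof of Theorem 5.3

Set
$$\kappa=\frac{\eta aH}2,\qquad B=\frac{\eta^2H(H-1)}2\zeta_A\zeta_\star+2\eta G\bar\tau(\delta+\eta HC_A),\qquad\sigma^2=9\eta^2H\bar\tau G^2 .$$
Given $\mathcal F_t$, the iterates $\theta^1_{t,H},\dots,\theta^N_{t,H}$ are independent. Therefore
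$$\mathbb E_t\|\bar\theta_{t+1}-\theta_\star\|^2=\|\mathbb E_t\bar\theta_{t+1}-\theta_\star\|^2+\frac1{N^2}\sum_c\mathbb E_t\|\theta^c_{t,H}-\mathbb E_t\theta^c_{t,H}\|^2 .$$
Since $y^c_H$ is $\mathcal F_t$-measurable, each variance is at most $\mathbb E_t\|\theta^c_{t,H}-y^c_H\|^2$, which is at most $\sigma^2$ by Lemma 4.1. For the mean, Lemmas 4.1 and 5.2 and the convexity of the square give
$$\|\mathbb E_t\bar\theta_{t+1}-\theta_\star\|^2\le\Big((1-\kappa)\|\theta_t-\theta_\star\|+\kappa\cdot\frac B\kappa\Big)^2\le(1-\kappa)\|\theta_t-\theta_\star\|^2+\frac{B^2}\kappa .$$
Projection on $\mathcal W$ does not increase the distance to $\theta_\star\in\mathcal W$. Hence
$$\mathbb E_t\|\theta_{t+1}-\theta_\star\|^2\le(1-\kappa)\|\theta_t-\theta_\star\|^2+\frac{B^2}\kappa+\frac{\sigma^2}N. \tag{12}$$
Taking expectations and iterating,
$$\mathbb E\|\theta_T-\theta_\star\|^2\le(1-\kappa)^T\|\theta_0-\theta_\star\|^2+\frac{\sigma^2}{N\kappa}+\frac{B^2}{\kappa^2},$$
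which is (7). The bound (8) follows from (3) and $(p+q+r)^2\le3(p^2+q^2+r^2)$. ∎

**Remark C.1.** Two conventions of Section 3 can be relaxed.

1. *The initial point may lie outside $\mathcal W$.* The proof of Lemma A.1 needs only $\|\theta_t\|\le\frac{16}5C_{\rm proj}$. If $\|\theta_0\|$ is larger, then $\|\theta_1-\theta_\star\|\le2C_{\rm proj}\le\frac{10}{11}\|\theta_0-\theta_\star\|$. As $\kappa\le\frac1{10}$, (12) still holds at $t=0$.
2. *A4 may be assumed for the chain of states only.* The chain of transitions then satisfies it with $\rho_{\max(n-2,0)}$ in place of $\rho_n$, which adds $2$ to $\bar\tau$. Inequality (11) remains true, so (7) holds with this $\bar\tau$.

### C.3 Heterogeneity constants: proof of Proposition 5.1

This subsection is not used in the proof of Theorem 5.3.

The kernels $K^c_{\theta_\star}$ and $K^{c'}_{\theta_\star}$ differ only in the draw of one state. So Lemma A.3 gives $\|\nu^c_{\theta_\star}-\nu^{c'}_{\theta_\star}\|_{\rm TV}\le\bar\tau\epsilon_p$. By (1) and A1,
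$$\|\bar A^c_{\theta_\star}-\bar A^{c'}_{\theta_\star}\|\le2C_A\bar\tau\epsilon_p,\qquad\|\xi_c-\xi_{c'}\|\le2\bar\tau\epsilon_p(C_A\|\theta_\star\|+1)+\epsilon_r .$$
Average over $c'$, and use $\sum_{c'}\xi_{c'}=0$, $C_A\le2$ and $\bar\tau\le\frac43(1+\tau_{\rm mix})$. ∎

**The extra term cannot be dropped.** Take $N=3$, a single action, $\gamma=\frac12$, all rewards equal to $1$, and let $\mathcal W$ be the unit ball of $\mathbb R^2$. Let $\mathcal S=\{\frac12,-\frac14\}\times\{\frac18,-\frac18\}$ and $\phi(s)=s$. From any state, agent $c$ jumps to $(m_c,\pm\frac18)$ with a fair random sign, where $(m_1,m_2,m_3)=(\frac12,-\frac14,-\frac14)$. Then
$$\bar g^c_\theta(x)=-\operatorname{diag}\big(m_c^2/2,\ 1/64\big)\,x+(m_c,0)^\top .$$
Assumptions A1–A5 hold with $\theta_\star=0$, $a=\frac1{64}$, $\tau_{\rm mix}=2$ and any small enough $C_{\rm lip}$. Since $\epsilon_r=0$, the expression $\epsilon_p\|\theta_\star\|+\epsilon_r$ vanishes, although $\|\xi_1\|=\frac12$.

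Now run one round from $\theta_0=0$ with $\delta=0$ and $\eta=1/(10H)$, and let $H\to\infty$. With $\zeta_\star=0$, the right side of (8) would tend to $0$, whatever its numerical constants. But the second coordinate of $\frac13\sum_cy^c_H$ is $0$, and the first is
$$\frac\eta6\sum_{k=0}^{H-1}\Big[\Big(1-\frac\eta8\Big)^k-\Big(1-\frac\eta{32}\Big)^k\Big]\ \longrightarrow\ \ell:=\frac16\int_0^{1/10}\big(e^{-x/8}-e^{-x/32}\big)\,dx\in(-1,0).$$
By Lemma 4.1, $\bar\theta_1\to(\ell,0)$ in $L^2$. The same holds for its projection $\theta_1$. Hence $\mathbb E\|\theta_1-\theta_\star\|^2\to\ell^2>0$.
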